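\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hF}{\hat F}
\DeclareMathOperator{\osc}{osc}

\title{\bf The Optimal Regret Constant in Finite Time for Bandits with Reversible Markovian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rested bandit problem in which each arm is a finite irreducible Markov chain. The player sees the state of the arm it plays and knows how many states each arm has. It knows nothing about the transition probabilities or the speed of mixing. Asymptotically, a reversible suboptimal arm must be played $(\ln n)/d$ times, where $d$ is a Kullback--Leibler divergence rate. We give an index policy that, when $d$ is finite, plays this arm at most
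\[
\frac1d\Big[(1+\varepsilon)\ln n+C\Big(\frac{1+dH}{\varepsilon}\Big)^{9}\ln\Big(2+\frac1d\Big)\Big]
\]
times in expectation, for every $n$ and every $\varepsilon\in(0,1]$. Here $C$ is universal and $H$ is within a factor two of the largest hitting time of the arm. When $dH$ is bounded, the optimal constant is therefore reached at a horizon polynomial in $1/d$. From a worst-case initial state some dependence on $dH$ is necessary. The main tool is a deviation inequality for a likelihood ratio statistic for the stationary mean. It holds for every finite irreducible chain, at the times when the path has seen all states and is back at its start, and it involves neither the number of states nor any mixing parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns a single player who chooses among $K$ arms. Each arm is a Markov chain with unknown transition probabilities, which moves only when it is played. Performance is measured by the regret with respect to the arm with the largest stationary mean. We ask how soon a policy can reach the best possible constant in front of $\ln n$.

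For iid rewards the best constant was found by Lai and Robbins \cite{lai}, and Auer et al.\ \cite{auer} gave a simple policy whose regret is logarithmic at every horizon. The two properties were later combined, even for arbitrary distributions on a bounded interval \cite{honda,cappe,switch}. This rests on a dual formula of Honda and Takemura \cite{honda}, which reduces an optimization over all distributions to a single real parameter. The size of the support then plays no role.

For Markovian rewards, Anantharam et al.\ \cite{avw} found the best constant for a known one-parameter family of chains and attained it asymptotically. Asymptotically optimal policies are also known for controlled chains \cite{graves,boone}. Moulos \cite{moulos} proved a finite-time bound with the optimal constant for a known one-parameter exponential family. Without a parametric model, finite-time bounds have been proved for sample mean indices that are tuned with a mixing parameter \cite{tekin,moulosH,hira}. These do not give the optimal constant. Confidence intervals that estimate the eigenvalue gap from the data were constructed in \cite{hsu}.

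Our starting point is the work of Tekin and Liu \cite{tekin}. For reversible arms they proved a logarithmic bound at every horizon, using an exploration constant proportional to the squared number of states divided by the eigenvalue gap. They noted that the gap must be known, and that their constant is far from that of \cite{avw}. Their simulations suggested that the asymptotic bound can nearly be met uniformly in time. We prove a statement of this kind, for a different index that needs no knowledge of the gap.

The obstacle is that a chain on a state space $S$ has about $|S|^2$ parameters, and confidence regions for the transition matrix pay for all of them \cite{marjani}. The closest recent result is the sequential test of Sethi et al.\ \cite{sethi}, which covers general compact hypotheses and is optimal as the error probability $\delta$ tends to zero. It compares a log likelihood ratio with
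\begin{equation}\label{eq:old}
\ln\frac1\delta+(|S|-1)\sum_{x\in S}\ln\Big(e\Big(1+\frac{n_x}{|S|-1}\Big)\Big),
\end{equation}
where $n_x$ counts the visits to $x$. A bandit policy needs $\delta\approx1/n$, so the first term dominates only when $n$ is exponential in $|S|^2$. We show that for the stationary mean the second term can be replaced by a logarithm of the sample size, provided that the likelihood is maximized over reversible chains.

Our results are the following. Throughout, states are observed and the number of states of each arm is known.
\begin{enumerate}
\item For every finite irreducible chain, the reversible likelihood ratio statistic for the true mean is dominated by a one-parameter family of martingales. This holds whenever the path has seen all states and is back at its start. For a path of length $N$ it gives the threshold $\ln(1/\delta)+5\ln N+2$ (Theorem \ref{thm:dev}).
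\item The resulting index policy obeys the bound stated in the abstract (Theorem \ref{thm:main}). The bound holds for all irreducible arms, and its leading constant is optimal for reversible arms.
\item From a worst-case initial state, a policy that learns reliably needs of order $H$ plays of a reversible suboptimal arm, provided the best mean is below the largest possible reward (Proposition \ref{prop:lower}). It then cannot meet the asymptotic bound before $\ln n$ is of order $dH$.
\end{enumerate}
What is new is the finite-time form of these statements, not the existence of an asymptotically optimal policy. We do not give an efficient algorithm for computing the index.

Section \ref{sec:problem} sets up the problem and proves a variational formula. Section \ref{sec:policy} defines the policy and bounds its regret. Section \ref{sec:discussion} contains the lower bounds and the limitations, Section \ref{sec:example} works out an example, and Section \ref{sec:conc} concludes.

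\section{Problem Formulation and Preliminaries}\label{sec:problem}

Arm $i\in\{1,\dots,K\}$ is an irreducible chain $X^i_0,X^i_1,\dots$ on a finite set $S^i$ with $|S^i|\ge2$. It has transition matrix $P^i=(p^i_{xy})$, stationary law $\pi^i$ and an arbitrary initial state. The arms are independent. The $k$th play of arm $i$ reveals the state $x=X^i_{k-1}$ and pays $r^i_x\in[0,1]$. At the start the player knows only the numbers $|S^i|$.

Let $\mu^i=\sum_x\pi^i_xr^i_x$, $\mu^*=\max_i\mu^i$ and $\Delta^i=\mu^*-\mu^i$. Let $T^i(n)$ be the number of plays of arm $i$ in the first $n$ rounds. The regret $R(n)$ is $n\mu^*$ minus the expected total reward. Let $h^i$ solve $h^i-P^ih^i=r^i-\mu^i$, and write $\osc h=\max h-\min h$. Optional stopping gives, for every policy,
\begin{equation}\label{eq:wald}
\Big|R(n)-\sum_i\Delta^iE[T^i(n)]\Big|\le B:=\sum_i\osc h^i ,
\end{equation}
as in \cite[Lemma 2.1]{avw} and \cite[Lemma 2]{tekin}. So it suffices to study $E[T^i(n)]$. We drop the superscript when only one arm is involved. The letter $C$ denotes universal constants, which may change from line to line.

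A \emph{flow} is a symmetric nonnegative matrix $c=(c_{xy})$ on $S\times S$. We write $c_x=\sum_yc_{xy}$ and $c[f]=\sum_{x,y}c_{xy}f(x,y)$. A flow with connected support on $S$ defines a reversible chain with transition probabilities $c_{xy}/c_x$ and stationary mean $\mu(c)=\sum_xc_xr_x/\sum_xc_x$. For a function $g$ on $S$ put
\[
\bar g(x,y)=\tfrac12(g_x+g_y),\qquad \nabla g(x,y)=g_y-g_x .
\]
For a connected flow $F$ of total mass one, define
\[
\cE_F(g)=F[(\nabla g)^2],\qquad H(F)=\max_{g\text{ nonconstant}}\frac{(\osc g)^2}{\cE_F(g)},
\]
\[
I(F,c)=\sum_{x,y}F_{xy}\ln\frac{F_{xy}/F_x}{c_{xy}/c_x},\qquad d(F,m)=\inf\{I(F,c):\mu(c)\ge m\}.
\]
Here $I(F,c)=\infty$ unless $c$ is positive on the support of $F$, and $\inf\emptyset=\infty$.

The flow of an arm is $F_{xy}=\frac12(\pi_xp_{xy}+\pi_yp_{yx})$. For this flow we write $\cE=\cE_F$ and $H=H(F)$, and we set
\[
H^i=H(F^i),\qquad d^i=d(F^i,\mu^*).
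\]
If the arm is reversible, $I(F,c)$ is the divergence rate of its chain from the chain defined by $c$. In that case $2H$ is the largest commute time, by the commute time identity \cite[Chapter 10]{lpw}, so the largest expected hitting time lies in $[H,2H]$.

\begin{lemma}\label{lem:poisson}
Let $P$ be irreducible. Then $H\ge1$ and $1/\pi_x\le2H$ for all $x$, so that $|S|\le2H$. If $h-Ph=\varphi-\pi(\varphi)$, then
\begin{equation}\label{eq:energy}
\cE(h)=2\pi\big((h-\pi(h))\varphi\big).
\end{equation}
If also $\varphi\ge0$, then $\osc h\le2H\pi(\varphi)$ and $\cE(h)\le4H\pi(\varphi)^2$. Every expected hitting time is at most $2H$.
\end{lemma}

\begin{proof}
The first claims follow from $\cE(g)\le(\osc g)^2$ and $\cE(1_x)\le2\pi_x$. Stationarity gives $\cE(h)=2\pi(h(h-Ph))$, which is \eqref{eq:energy}. For $\varphi\ge0$ we get $(\osc h)^2\le H\cE(h)\le2H\pi(\varphi)\osc h$, and both bounds follow. For $\varphi=1_x/\pi_x$, the difference $h_x-h_y$ is the expected hitting time of $x$ from $y$.
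\end{proof}

The next lemma is a Markovian counterpart of the formula in \cite{honda}. Flows of the form used in its proof also occur in the estimation of reversible chains with a prescribed stationary law \cite{noe}. For $b:S\to(0,\infty)$ we always write $\beta=\ln b$, and we put
\[
J_F(b)=F[\ln\bar b-\bar\beta]=F[\ln\cosh(\nabla\beta/2)].
\]

\begin{lemma}\label{lem:var}
Let $F$ be a connected flow of mass one.
\begin{enumerate}
\item[(a)] If $I(F,c)<\infty$, then for every $b>0$,
\begin{equation}\label{eq:basic}
I(F,c)\le F[\ln(F/c)-\bar\beta]+\sum_xc_xb_x-1 .
\end{equation}
Equality holds for $b_x=F_x/c_x$, and for this $b$ we have $J_F(b)\le I(F,c)$.
\item[(b)] We have $J_F(b)=\frac12\int_0^\infty\cE_F(e^{-ub})\,du/u$ and $\ln\cosh(\frac12\osc\beta)\le H(F)J_F(b)$.
\item[(c)] Let $a=r-m$ and suppose $\max a>0$. Put $\lambda(b)=\min\{b_x/a_x:a_x>0\}$ and
\[
\Psi_F(b,\lambda)=F[\ln(\bar b-\lambda\bar a)-\bar\beta].
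\]
Then $d(F,m)=\inf_{b>0}\max_{0\le\lambda\le\lambda(b)}\Psi_F(b,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $I(F,c)=F[\ln(F/c)]+\sum_xF_x\ln(c_x/F_x)$. Applying $\ln u\le u-1$ to $u=c_xb_x/F_x$ gives \eqref{eq:basic} and its equality case. For $b_x=F_x/c_x$ the same inequality gives $J_F(b)-I(F,c)=F[\ln(c\bar b/F)]\le c[\bar b]-1=0$.

(b) Frullani's integral gives
\[
\int_0^\infty(e^{-ub_x}-e^{-ub_y})^2\frac{du}{u}=2\ln\cosh\frac{\beta_y-\beta_x}{2}.
\]
Summing against $F$ gives the first claim. Bounding the square by $H(F)\cE_F(e^{-ub})$ gives the second.

(c) For $0\le\lambda\le\lambda(b)$ the function $\bar b-\lambda\bar a$ is nonnegative on all pairs. If $\mu(c)\ge m$, $I(F,c)<\infty$ and $b_x=F_x/c_x$, then
\[
\Psi_F(b,\lambda)-I(F,c)\le c[\bar b-\lambda\bar a]-1=-\lambda c[\bar a]\le0 .
\]
Conversely, fix $b$, let $\lambda$ be a maximizer, and put $c=F/(\bar b-\lambda\bar a)$ on the support of $F$. Then $\partial_\lambda\Psi_F=-c[\bar a]$. If $\lambda<\lambda(b)$, this gives $c[\bar a]\ge0$ and $\lambda c[\bar a]=0$. If $\lambda=\lambda(b)$, it gives $c[\bar a]\le0$. In that case choose $o$ with $b_o=\lambda a_o$ and increase $c_{oo}$ until $c[\bar a]=0$, which leaves $c[\bar b-\lambda\bar a]=1$ unchanged. In both cases $\mu(c)\ge m$ and $c[\bar b]=1$, so \eqref{eq:basic} gives $I(F,c)\le\Psi_F(b,\lambda)$.
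\end{proof}

By (a) and (b), the numbers $c_x$ stay away from zero on $\{c:c[1]=1,\ I(F,c)\le\kappa\}$. This set is therefore compact. In particular a finite $d(F,m)$ is attained, and $d^i>0$ for every suboptimal arm.

\section{An Index Policy and Its Regret Analysis}\label{sec:policy}

For a path $X_0,\dots,X_N$ of one arm, let $\hF_N$ be the flow of mass one in which each transition $(X_{t-1},X_t)$ and its reverse receive weight $1/(2N)$. Call $N\ge1$ a \emph{closing time} if $X_N=X_0$ and the path has visited every state. At a closing time $N\ge|S|$, the flow $\hF_N$ is connected, and its marginal is the empirical law of $X_0,\dots,X_{N-1}$.

The policy uses upper confidence bounds in the manner of KL-UCB \cite{cappe}. The exploration function $1+t\ln^2t$ is taken from \cite{ls}.

\begin{framed}
\noindent\textbf{Reversible KL-UCB}\\
Let $\ell(t,N)=\ln(1+t\ln^2t)+5\ln N+2$. In round $t=1,2,\dots$:\\
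\indent If the observed path of arm $i$ has no closing time, set $U^i_t=\infty$.\\
\indent Otherwise let $N$ be its latest closing time and set
\[
U^i_t=\max\{\mu^i(c):\ N\,I(\hF^i_N,c)\le\ell(t,N)\}.
\]
\indent Play an arm with the largest index $U^i_t$.
\end{framed}

Here $\mu^i(c)$ is computed with the rewards of arm $i$, all of which have been seen by a closing time. The analysis has two halves. The index of the best arm must rarely fall below $\mu^*$, and the index of a suboptimal arm must fall below $\mu^*$ soon enough. The first half is the following theorem.

\begin{theorem}\label{thm:dev}
For every finite irreducible chain with stationary mean $\mu$, every initial state and every $\delta\in(0,1]$,
\[
P\Big(N\,d(\hF_N,\mu)>\ln\tfrac1\delta+5\ln N+2\ \text{ for some closing time }N\Big)\le\delta .
\]
\end{theorem}

\begin{proof}
Let $a=r-\mu$. If $a\equiv0$ the statistic vanishes, so assume otherwise. Let $w$ solve $Pw-w=a$ with $\min w=0$. The set $\{w=0\}$ is a proper subset of $S$. By irreducibility it contains a state $o$ with $a_o=(Pw)_o>0$. Put $q=w+Pw=2w+a\ge0$ and
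\[
M_N(u)=\prod_{t=1}^N\frac{u+w(X_{t-1})+w(X_t)}{u+q(X_{t-1})},\qquad 0\le u<\infty .
\]
Set $M_N(\infty)=1$. If a denominator vanishes, then so does its numerator almost surely, and we set that factor equal to one. Each factor has conditional mean one, so $E[M_N(u)]=1$. Also $M_N$ is continuous on $[0,\infty]$.

\emph{Domination.} We claim that at a closing time
\begin{equation}\label{eq:dom}
N\,d(\hF_N,\mu)\le\sup_{0\le u\le\infty}\ln M_N(u).
\end{equation}
If $\mu(\hF_N)\ge\mu$, the left side is zero and the claim holds. Otherwise, for $u>0$ put
\[
b=u+q,\qquad c=\frac{\hF_N}{u+2\bar w},\qquad A(u)=c[\bar a].
\]
Since $X_N=X_0$,
\[
\hF_N[\ln(\hF_N/c)-\bar\beta]=\frac1N\ln M_N(u),\qquad \sum_xc_xb_x=1+A(u).
\]
The function $A$ is continuous and exceeds $-1$. It is negative for large $u$, because $uA(u)\to\mu(\hF_N)-\mu$. If $A(u)=0$ for some $u$, then $\mu(c)=\mu$, and \eqref{eq:basic} proves \eqref{eq:dom}.

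If $A$ is always negative, add $\omega=-A(u)/a_o\le1/a_o$ to $c_{oo}$. The new flow has mean $\mu$, and $\hF_N[\ln(\hF_N/c)]$ has not increased. Since $b_o=u+a_o$, we now have $\sum_xc_xb_x=1+\omega u$. Hence $N\,d(\hF_N,\mu)\le\ln M_N(u)+Nu/a_o$. Letting $u\to0$ proves \eqref{eq:dom}.

\emph{Discretization.} As in the iid case \cite{cappe,switch}, we replace the supremum by a finite maximum. Fix $N\ge|S|$ and let $\phi(v)=\ln M_N(e^v)$. Let $V$ be the union of the intervals $[\ln q_x-\ln N,\ \ln q_x+\ln N]$ over the states with $q_x>0$.

On a component of the complement of $V$, each $\ln(e^v+q_x)$ exceeds an affine function of $v$ by an amount in $[0,1/N]$. The logarithms of the numerators of $M_N$ are convex in $v$. So on that component some convex function lies between $\phi$ and $\phi+1$. It follows that $\phi$ is at most one more than the larger of its two limits at the ends of the component.

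Next, $|\phi'|\le N$, and every point of $V$ is within $1/N$ of one of at most $|S|\lceil N\ln N\rceil$ fixed points. Together with $u=0$ and $u=\infty$, these points give a deterministic set $G_N$ of at most $N^3$ values of $u$ with
\[
\sup_u\ln M_N(u)\le2+\max_{u\in G_N}\ln M_N(u).
\]
By Markov's inequality, $P(\max_{G_N}M_N>N^5/\delta)\le\delta/N^2$. Summing over $N\ge2$ finishes the proof.
\end{proof}

For the second half we must show that minimizing over all flows does not overfit the data. We use three known results.

\begin{lemma}\label{lem:known}
Let $z\ge1$, and let $Z_1,\dots,Z_N$ be martingale differences.
\begin{enumerate}
\item[(a)] (Pinelis \cite{pinelis}.) Suppose the $Z_t$ lie in a Euclidean space, $|Z_t|\le L$, and $\sum_tE_{t-1}|Z_t|^2\le\sigma^2$ almost surely. With probability at least $1-2e^{-z}$, all partial sums have norm at most $C(\sigma\sqrt z+Lz)$.
\item[(b)] (Tropp \cite{tropp}.) Suppose the $Z_t$ are symmetric $p\times p$ matrices of operator norm at most $L$, and $\sum_tE_{t-1}Z_t^2\preceq\sigma^2\mathrm{Id}$ almost surely. The same bound holds in operator norm with probability at least $1-2pe^{-z}$.
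\item[(c)] (Dual Sudakov inequality \cite{ptj}.) Let $e(x)$, $x\in S$, be vectors of Euclidean norm at most $2$. The Euclidean ball of radius $L$ contains a $\delta$-net, for the seminorm $\max_x|\langle\cdot,e(x)\rangle|$, with at most $\exp(C(L/\delta)^2\ln(2|S|))$ points.
\end{enumerate}
\end{lemma}

Fix an arm with flow $F$. Give functions on $S$ the Hilbert norm
\[
\|v\|^2=\pi(v)^2+H\cE(v).
\]
Then $\osc v\le\|v\|$ and $\|v\|_\infty\le\sqrt2\|v\|$, and hence $\|uv\|\le C\|u\|\|v\|$. Let $e_1,\dots,e_{|S|}$ be an orthonormal basis and put $e(x)=(e_j(x))_j$. Then $|e(x)|^2\le2$ and $|\nabla e|\le1$. For a symmetric function $f$ on $S\times S$, define
\[
\Gamma(f)=\sqrt H\sup_{\|v\|\le1}F[f\bar v]+\sqrt{F[f^2]} .
\]
Given $N$, let $n_x(t)$ count the visits to $x$ among $X_0,\dots,X_{t-1}$. Let $\zeta$ be the first $t$ at which $n_x(t)\ge2N\pi_x$ for some $x$.

Part (a) of the next lemma is a version for random walks of sparsification by effective resistances \cite{ss}.

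\begin{lemma}\label{lem:conc}
Let $z\ge1$ and $N\ge CHz$, with $C$ large enough, and write $\hF=\hF_N$.
\begin{enumerate}
\item[(a)] With probability at least $1-4|S|e^{-z}$, we have $\zeta>N$, every state is visited before time $N$, and
\[
|\cE_{\hF}(g)-\cE(g)|\le C\sqrt{Hz/N}\,\cE(g)\quad\text{for all }g .
\]
\item[(b)] Fix a symmetric $f$. Outside an event of probability $2e^{-z}$, if $X_N=X_0$ and $\zeta>N$, then
\[
|(\hF-F)[f\bar v]|\le C\|v\|\big(\Gamma(f)\sqrt{z/N}+\|f\|_\infty z/N\big)\quad\text{for all }v .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All martingales below are stopped at $N\wedge\zeta$. Since $N\pi_x\ge1$, we have $n_x(N\wedge\zeta)\le3N\pi_x$. So a sum of conditional variances is at most $3N$ times the stationary average of the conditional variance.

(a) Let $h$ solve the Poisson equation of Lemma \ref{lem:poisson} for $\varphi=1_x/\pi_x$. Then
\[
\frac{n_x(t)}{\pi_x}-t=h(X_0)-h(X_t)+\sum_{k\le t}\big(h(X_k)-Ph(X_{k-1})\big).
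\]
The increments are at most $2H$, and their stationary variance is at most $\cE(h)\le4H$. By Lemma \ref{lem:known}(a), with probability at least $1-2|S|e^{-z}$,
\begin{equation}\label{eq:local}
|n_x(t)/\pi_x-t|\le C\sqrt{NHz}\le N/2\quad\text{for all $x$ and all }t\le N\wedge\zeta .
\end{equation}
This forces $\zeta>N$ and $n_x(N)>0$ for all $x$.

Now let $Y=H\,\nabla e\,\nabla e^{\top}$ and $Y_P(x)=\sum_yp_{xy}Y(x,y)$. Then $0\preceq Y\preceq H\,\mathrm{Id}$ and $\pi(Y_P)=F[Y]\preceq\mathrm{Id}$. Apply Lemma \ref{lem:known}(b) to $Y(X_{t-1},X_t)-Y_P(X_{t-1})$, with $L=H$ and $\sigma^2=3NH$. Apply \eqref{eq:local} to $\sum_xn_x(N)Y_P(x)$. Together these show that $(\hF-F)[Y]$ has norm at most $C\sqrt{Hz/N}$. Evaluating this quadratic form at $g-\pi(g)$ gives the claim.

(b) Let $\varphi(x)=\sum_yp_{xy}(f\bar e)(x,y)$, so that $\pi(\varphi)=F[f\bar e]$. Let the vector-valued function $h$ solve $h-Ph=\varphi-\pi(\varphi)$ with $\pi(h)=0$. Put $D=\sum_j\cE(h_j)$. Then $|h|^2\le HD$ and $|\nabla h|^2\le HD$. We first show that $D\le C\Gamma(f)^2$.

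Write $h(x)=We(x)$. The squared entries of the matrix $W$ sum to $\sum_j\|h_j\|^2=HD$. Let $g(x)=\langle h(x),e(x)\rangle$. Then
\[
\nabla g=\langle\bar e,W^{\top}\nabla e\rangle+\langle\nabla h,\bar e\rangle .
\]
We have $F[|W^\top\nabla e|^2]=\sum_k\cE(\sum_jW_{jk}e_j)\le D$ and $F[|\nabla h|^2]=D$. Hence $\cE(g)\le8D$. Also $\|g\|_\infty^2\le2HD$, so $\|g\|^2\le10HD$.

At the pair $(x,y)$ we have $\langle h(x),\bar e\rangle=\bar g-\frac12\langle\nabla h,e(y)\rangle$. Therefore \eqref{eq:energy} gives
\[
D=2\sum_{x,y}\pi_xp_{xy}f(x,y)\langle h(x),\bar e(x,y)\rangle\le2F[f\bar g]+\sqrt{2D\,F[f^2]}\le C\sqrt D\,\Gamma(f),
\]
as required.

The vectors $Z_t=(f\bar e+\nabla h)(X_{t-1},X_t)-F[f\bar e]$ are martingale differences. Their norm is at most $C(\|f\|_\infty+\sqrt H\,\Gamma(f))$, and their stationary variance is at most $4F[f^2]+2D\le C\Gamma(f)^2$. If $X_N=X_0$, they sum to $N(\hF-F)[f\bar e]$. Apply Lemma \ref{lem:known}(a), use $\sqrt H\,z\le\sqrt{Nz}$, and expand $v$ in the basis $(e_j)$.
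\end{proof}

\begin{proposition}\label{prop:power}
Consider an irreducible arm with flow $F$ and mean $\mu<m$. Let $\kappa$ be finite with $0<\kappa\le d(F,m)$, let $\varepsilon\in(0,\frac14]$, and put $\rho=1+\kappa H$. Suppose that $N\ge2$ and
\begin{equation}\label{eq:size}
\kappa N\ge C\rho^7\varepsilon^{-8}\ln N
\end{equation}
for a large enough universal $C$. Outside an event of probability $N^{-2}$, if $X_N=X_0$, then $N$ is a closing time and $d(\hF_N,m)\ge(1-2\varepsilon)\kappa$.
\end{proposition}

\begin{proof}
Put $a=r-m$ and $\hF=\hF_N$, and set
\[
\delta=\varepsilon^2/C_1,\qquad z=C_2\rho^2\delta^{-2}\ln N,\qquad\eta=\sqrt{z/(\kappa N)} .
\]
Here $C_1$ and $C_2$ are large universal constants, and the constants $C$ in the proof do not depend on them. We take the constant in \eqref{eq:size} so large that $\rho^{5/2}\eta\le\delta$. Then $\sqrt{Hz/N}\le\sqrt\rho\,\eta\le\delta$. So Lemma \ref{lem:conc} applies, and $|S|\le N$.

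If $\max a\le0$, then $d(\hF,m)=\infty$ at a closing time, because some $a_x$ is negative. Lemma \ref{lem:conc}(a) then suffices. So assume $\max a>0$.

\emph{Step 1: the good event.} Define $\chi(s)=-\ln(1-s)-s$. On $[-1,1-\varepsilon]$ we have $|\chi'(s)|\le|s|/\varepsilon$ and $0\le\chi(s)\le s^2/(2\varepsilon)$.

By Lemma \ref{lem:known}(c), the ball $\{\|\beta\|\le7\rho\}$ contains a $\delta$-net in the supremum norm with at most $\exp(C\rho^2\delta^{-2}\ln N)$ points. For each point $\beta^0=\ln b^0$ of the net and each $\lambda^0\in e^{\delta\mathbb Z}$, form the function $s^0=\lambda^0\bar a/\overline{b^0}$ on $S\times S$. Keep it if $1/(2N)\le\|s^0\|_\infty\le1$ and $s^0\le1-\varepsilon$. This keeps at most $1+\delta^{-1}\ln(2N)$ functions for each $\beta^0$.

Apply Lemma \ref{lem:conc}(a), and apply Lemma \ref{lem:conc}(b) to $s^0$, $(s^0)^2$ and $\varepsilon\chi(s^0)$ for every kept $s^0$. For large $C_2$ the total exceptional probability is at most $N^{-2}$. From now on we assume that $X_N=X_0$ and that no exception occurs. Then $N$ is a closing time.

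By Lemma \ref{lem:var}(b), for all $g$ and $b$,
\begin{equation}\label{eq:spec}
|\cE_{\hF}(g)-\cE(g)|\le C\delta\,\cE(g),\qquad|J_{\hF}(b)-J_F(b)|\le C\delta J_F(b).
\end{equation}
If $f=(s^0)^2$ or $f=\varepsilon\chi(s^0)$, then $0\le f\le1$, so $\Gamma(f)\le\sqrt{2H}F[f]+\sqrt{F[f]}$. Taking $v=1$ in Lemma \ref{lem:conc}(b) gives
\begin{equation}\label{eq:pos}
|(\hF-F)[f]|\le C\delta\,(F[f]+\kappa).
\end{equation}

\emph{Step 2: interpolation.} For $\theta\in[0,1]$ let $F_\theta=(1-\theta)F+\theta\hF$ and
\[
k(\theta)=\inf_{b>0}\ \max_{0\le\lambda\le(1-\varepsilon)\lambda(b)}\Psi_{F_\theta}(b,\lambda).
\]
The function $\Psi_F$ is concave in $\lambda$ and nonnegative at $\lambda=0$. So Lemma \ref{lem:var}(c) gives
\[
k(0)\ge(1-\varepsilon)\kappa,\qquad k(1)\le d(\hF,m).
\]
Multiplying $b$ and $\lambda$ by the same constant changes nothing, so we may normalize $\pi(\beta)=0$. The inner maximum is at least $J_F(b)/2$. By Lemma \ref{lem:var}(b), the infimum may therefore be restricted to one compact set for all $\theta$. Hence it is attained, and $k$ is Lipschitz.

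We will prove that
\begin{equation}\label{eq:goal}
|k'(\theta)|\le\varepsilon\kappa\quad\text{whenever $\theta\in(0,1)$, $k'(\theta)$ exists and $k(\theta)\le\kappa$.}
\end{equation}
This suffices. Indeed, if $k(1)<(1-\varepsilon)\kappa$, integrating from the last point at which $k=(1-\varepsilon)\kappa$ gives $k(1)\ge(1-2\varepsilon)\kappa$.

Fix such a $\theta$, write $\Phi=F_\theta$, and let $(b,\lambda)$ be optimal. Put
\[
s=\lambda\bar a/\bar b\le1-\varepsilon,\qquad\tau=\tanh(\nabla\beta/2).
\]
Since $F[\bar a]<0$ and $\theta<1$, the function $\Psi_\Phi(b,\cdot)$ is strictly concave, and its maximizer is unique. With $b$ held fixed, the inner maximum is therefore differentiable at $\theta$, by the envelope theorem. It bounds $k$ from above and equals $k$ at $\theta$. Hence
\begin{equation}\label{eq:deriv}
k'(\theta)=J_{\hF}(b)-J_F(b)+(\hF-F)[\ln(1-s)].
\end{equation}

\emph{Step 3: estimates at the optimum.} We have $k(\theta)=J_\Phi(b)+\Phi[\ln(1-s)]$. Both terms are nonnegative, because $\lambda=0$ is allowed. So both are at most $\kappa$, and $J_F(b),J_{\hF}(b)\le2\kappa$ by \eqref{eq:spec}. Since $\tanh^2u\le2\ln\cosh u$, the integral of $\tau^2$ is at most $4\kappa$ under each of $F$, $\hF$ and $\Phi$.

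Lemma \ref{lem:var}(b) gives $\osc\beta\le4\rho$. The inequality $\ln\cosh u\ge u^2/(2+2|u|)$ then gives $\cE(\beta)\le48\rho\kappa$. Hence $\|\beta\|\le7\rho$.

Let $o$ be a state attaining $\lambda(b)$. If $b'_o=b_o$, then $\lambda(b')\le\lambda(b)$. So among such $b'$, the point $b$ is a local minimum of $\max_{0\le\lambda'\le(1-\varepsilon)\lambda(b)}\Psi_\Phi(b',\lambda')$. Differentiate along $b'=be^{tv}$, again using the envelope theorem, and note that $\overline{bv}/\bar b=\bar v+\tau\nabla v/2$. For every $v$ with $v_o=0$ we obtain
\begin{equation}\label{eq:stat}
0=\Phi\Big[\frac{\overline{bv}}{\bar b-\lambda\bar a}-\bar v\Big]=\Phi\Big[\frac{s\bar v+\tau\nabla v/2}{1-s}\Big].
\end{equation}
Take $v=1_x$ with $x\ne o$, and use $(\bar b-\lambda\bar a)(x,y)\ge(b_x-\lambda a_x)/2$. This gives $1\le2b_x/(b_x-\lambda a_x)$, that is, $\lambda a_x\ge-b_x$. The same holds at $o$, since $a_o>0$. So $-1\le s\le1-\varepsilon$ on all pairs.

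Optimality of $\lambda$ gives $\lambda\,\partial_\lambda\Psi_\Phi=-\Phi[s/(1-s)]\ge0$. Also $\ln(1-s)+s/(1-s)\ge s^2/8$ on $[-1,1)$. Therefore
\begin{equation}\label{eq:square}
\Phi[s^2]\le8\kappa .
\end{equation}
For $v_o=0$, equation \eqref{eq:stat} gives $\Phi[s\bar v]=-\Phi[(s^2\bar v+\tau\nabla v/2)/(1-s)]$. For constant $v$ we use $|\Phi[s]|=\Phi[\ln(1-s)]+\Phi[\chi(s)]\le5\kappa/\varepsilon$. Combining the two cases and using the Cauchy--Schwarz inequality, we get for every $v$
\begin{equation}\label{eq:dual}
|\Phi[s\bar v]|\le\frac C\varepsilon\big(\kappa+\sqrt{\kappa/H}\big)\|v\|\le\frac C\varepsilon\sqrt{\rho\kappa/H}\,\|v\| .
\end{equation}

\emph{Step 4: passing to the net.} The difference $J_{\hF}(b)-J_F(b)$ in \eqref{eq:deriv} is at most $C\delta\kappa$ in absolute value. If $\|s\|_\infty<1/N$, the last term of \eqref{eq:deriv} is at most $4/N\le C\delta\kappa$ in absolute value, and \eqref{eq:goal} follows. So assume $\|s\|_\infty\ge1/N$.

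Choose $\beta^0$ in the net with $\|\beta-\beta^0\|_\infty\le\delta$. Let $\lambda^0$ be the largest element of $e^{\delta\mathbb Z}$ that is at most $\lambda e^{-\delta}$. Put $g=\lambda b^0/(\lambda^0b)$. Then
\[
1\le g\le e^{3\delta},\qquad\|g\|+\|1/g\|\le C\rho,\qquad s=s^0\,\overline{gb}/\bar b=s^0(\bar g+\tau\nabla g/2).
\]
Thus $s^0$ has the sign of $s$, and $e^{-3\delta}|s|\le|s^0|\le|s|$. So $s^0$ is one of the kept functions. From \eqref{eq:square} and \eqref{eq:pos},
\begin{equation}\label{eq:square0}
F[(s^0)^2]+\hF[(s^0)^2]\le C\kappa .
\end{equation}

We next bound $\Gamma(s^0)$. The ratio $\bar b/\overline{gb}$ at $(x,y)$ lies between $1/g_x$ and $1/g_y$. Hence
\[
|s^0\bar v-s\,\overline{v/g}|\le|s|\,|\nabla(1/g)|\,\|v\|_\infty .
\]
Apply \eqref{eq:dual} to $v/g$, and apply \eqref{eq:square} and Cauchy--Schwarz to the right side. This gives
\[
\sqrt H\,|\Phi[s^0\bar v]|\le C\varepsilon^{-1}\rho^{3/2}\sqrt\kappa\,\|v\| .
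\]
Since $F=\Phi-\theta(\hF-F)$, Lemma \ref{lem:conc}(b) and \eqref{eq:square0} now give
\[
\Gamma(s^0)\le C\varepsilon^{-1}\rho^{3/2}\sqrt\kappa+C\sqrt{Hz/N}\,\Gamma(s^0)+C\sqrt H\,z/N .
\]
Here $\sqrt{Hz/N}\le\delta$ and $\sqrt H\,z/N\le\sqrt{\rho\kappa}$. So $\Gamma(s^0)\le C\varepsilon^{-1}\rho^{3/2}\sqrt\kappa$.

Finally, decompose
\[
-\ln(1-s)=s^0\bar g+s^0\tau\nabla g/2+\chi(s^0)+\big(\chi(s)-\chi(s^0)\big),
\]
and integrate each term against $\hF-F$.
\begin{itemize}
\item By Lemma \ref{lem:conc}(b) with $v=g$, the first term contributes at most $C\varepsilon^{-1}\rho^{5/2}\eta\kappa\le C\delta\kappa/\varepsilon$.
\item Since $|\nabla g|\le C\delta$, the second contributes at most $C\delta\kappa$, by \eqref{eq:square0}, the bound on $\tau^2$ and Cauchy--Schwarz.
\item By \eqref{eq:pos} and \eqref{eq:square0}, the third contributes at most $C\delta\kappa/\varepsilon$.
\item The fourth is pointwise at most $C\delta(s^0)^2/\varepsilon$ in absolute value, so it contributes at most $C\delta\kappa/\varepsilon$.
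\end{itemize}
Hence $|k'(\theta)|\le C\delta\kappa/\varepsilon$. For large $C_1$ this is \eqref{eq:goal}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that the arms are finite irreducible chains, that their states are observed, and that the numbers $|S^i|$ are known. There is a universal constant $C$ such that Reversible KL-UCB satisfies
\begin{equation}\label{eq:main}
E[T^i(n)]\le\frac1\kappa\Big[(1+\varepsilon)\ln n+C\Big(\frac{1+\kappa H^i}{\varepsilon}\Big)^{9}\ln\Big(2+\frac1\kappa\Big)\Big]
\end{equation}
for every suboptimal arm $i$, every $n\ge1$, every $\varepsilon\in(0,1]$ and every finite $\kappa$ with $0<\kappa\le d^i$. The regret is at most $B$ plus the sum of these bounds weighted by $\Delta^i$.
\end{theorem}

\begin{proof}
Write $H=H^i$ and $\rho=1+\kappa H$. We use Proposition \ref{prop:power} with $m=\mu^*$ and with $\varepsilon/10$ in place of $\varepsilon$. Let $N_0\ge2$ be the least integer such that every $N\ge N_0$ satisfies \eqref{eq:size} and
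\[
(1-\varepsilon/5)\kappa N>\ell(n,N).
\]
For every $u>0$ we have $\ln N\le uN+\ln(1/u)$. Use this with $u$ a small multiple of $\kappa\varepsilon^8/\rho^7$ in the first condition, and with $u=\varepsilon\kappa/50$ in the second. Also $\ln(1+n\ln^2n)\le(1+\varepsilon/10)\ln n+C/\varepsilon$. It follows that $N_0$ is at most the right side of \eqref{eq:main}.

Regard the whole trajectory of each arm as drawn in advance. Call $N$ a return time of arm $i$ if $X^i_N=X^i_0$. Call a return time $N\ge N_0$ \emph{bad} if the conclusion of Proposition \ref{prop:power} fails at $N$. Let $N_1$ be the first return time that is at least $N_0$. By Lemma \ref{lem:poisson}, $E[N_1]\le N_0+2H$.

The first $N_1+1$ plays of arm $i$ reveal $X^i_0,\dots,X^i_{N_1}$. Consider a later play, in a round $t\le n$, and let $N\ge N_0$ be the latest return time observed so far. There are two cases.

If $N$ is bad, charge the play to $N$. The number of plays charged to $N$ is at most the length of the excursion that starts at $N$. Given the path up to time $N$, this length has mean $1/\pi^i(X^i_0)\le2H$. So the expected number of all such plays is at most $2H\sum_{N\ge2}N^{-2}\le2H$.

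If $N$ is not bad, it is the latest closing time, and $N\,d(\hF^i_N,\mu^*)>\ell(t,N)$. Hence $U^i_t<\mu^*$. Since arm $i$ is played, the index of a fixed optimal arm is also below $\mu^*$. By Theorem \ref{thm:dev}, this has probability at most $1/(1+t\ln^2t)$. These probabilities sum to less than $3$.

Altogether $E[T^i(n)]\le N_0+4H+4$. The last two terms are absorbed in \eqref{eq:main}, because $\rho/\kappa\ge H\ge1$. The statement about the regret follows from \eqref{eq:wald}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Two choices of $\kappa$ are useful. If $d^i$ is finite, the choice $\kappa=d^i$ gives
\begin{equation}\label{eq:burn}
E[T^i(n)]\le\frac{(1+2\varepsilon)\ln n}{d^i}\quad\text{as soon as}\quad\ln n\ge C\varepsilon^{-10}(1+d^iH^i)^9\ln\Big(2+\frac1{d^i}\Big).
\end{equation}
The choice $\kappa=\min\{d^i,1/(\varepsilon H^i)\}$ gives, for every suboptimal arm,
\[
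E[T^i(n)]\le(1+2\varepsilon)\max\Big\{\frac1{d^i},\varepsilon H^i\Big\}\ln n\quad\text{as soon as}\quad n\ge\Big(2+H^i+\frac1{d^i}\Big)^{C(\varepsilon)},
\]
where $C(\varepsilon)$ depends only on $\varepsilon$.

The next proposition shows that both $d^i$ and $H^i$ belong in these bounds. Part (a) is the change of measure argument of \cite{lai,avw}, included for completeness.

\begin{proposition}\label{prop:lower}
Suppose that all arms are reversible and that arm $i$ is suboptimal.
\begin{enumerate}
\item[(a)] Suppose a policy has regret $o(n^\gamma)$, for every $\gamma>0$, on every reversible instance with the given state spaces. Then $\liminf_nE[T^i(n)]/\ln n\ge1/d^i$.
\item[(b)] Suppose $\mu^*<1$. There are an initial state of arm $i$ and a second reversible instance, with the same state spaces, in which arm $i$ has mean at least $(1+\mu^*)/2$ and the other arms are unchanged, with the following property. For every policy and every $n$, either $E[T^i(n)]\ge H^i/8$ in the first instance, or $T^i(n)\le H^i/2$ with probability at least $1/4$ in the second.
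\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may assume $d^i<\infty$, so that $\max r^i>\mu^*$. Adding a small loop at a best state shows that $d^i$ is also the infimum of $I(F^i,c)$ over flows with $\mu^i(c)>\mu^*$. Replace arm $i$ by the chain of such a flow.

By the optional stopping argument behind \eqref{eq:wald}, the divergence between the two laws of the first $n$ rounds is at most $I(F^i,c)E[T^i(n)]+O(1)$. The event $\{T^i(n)\le n/2\}$ has probability tending to one in the first instance, and probability at most $n^{-1+o(1)}$ in the second. So the divergence is at least $(1-o(1))\ln n$.

(b) Let $k=\lfloor H^i/2\rfloor$. There are states $x$ and $y$ such that the chain started at $y$ hits $x$ by time $k$ with probability at most $1/2$. Otherwise every expected hitting time would be below $2k\le H^i$, which is impossible for a reversible chain.

Start arm $i$ at $y$. For the second instance, give $x$ the reward $1$ and add a sufficiently heavy loop at $x$. The two instances agree until $x$ is seen. Hence $P(T^i(n)\le k)\le\frac12+P'(T^i(n)\le k)$, where $P'$ refers to the second instance. If the last probability is below $1/4$, then $E[T^i(n)]\ge(k+1)/4\ge H^i/8$.
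\end{proof}

For reversible arms, Theorem \ref{thm:main} and part (a) show that
\[
\lim_{n\to\infty}\frac{R(n)}{\ln n}=\sum_{i:\Delta^i>0}\frac{\Delta^i}{d^i},
\]
and that this limit cannot be improved. Part (b) shows that a policy which reliably finds the best arm cannot satisfy the first inequality of \eqref{eq:burn}, from every initial state, unless $\ln n$ is at least of order $d^iH^i$. So the required value of $\ln n$ lies between a multiple of $d^iH^i$ and a fixed power of $1+d^iH^i$ times a logarithm. We do not know the right power. Part (a) is asymptotic, and we do not claim that the policy is best at each fixed horizon.

The player must know something about the state spaces. Suppose $\mu^*<1$ and a suboptimal arm might have one more state, with reward $1$. Attach that state by an edge of weight $\omega$ and give it a heavy loop. The arm becomes optimal, and the divergence rate is at most $\omega$. Since $\omega$ is arbitrary, the proof of part (a) rules out logarithmic regret. A related impossibility result for hidden states is proved in \cite{hira}.

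Two limitations remain. For arms that are not reversible, Theorem \ref{thm:main} still holds, but $d^i$ refers to the symmetrized chain and need not be the optimal constant. Also, although the transition counts are updated recursively, the index is a nonconvex optimization over flows. It is thus harder to compute than the sample mean index of \cite{tekin}.

\section{An Example}\label{sec:example}

Let a suboptimal arm be the lazy random walk on a connected regular graph with vertex set $S$ and eigenvalue gap $\gamma$. Half of the vertices pay $1$ and the others pay $0$. Suppose $\mu^*=\frac12+\Delta$ with $0<\Delta\le\frac18$. The Poincar\'e inequality $\cE(g)\ge2\gamma\operatorname{Var}_\pi(g)$ gives $H\le|S|/\gamma$.

We bound $d$ from above with two flows. First let $f=\bar r-\frac12$. Laziness gives $F[f^2]\ge\frac18$. The flow $c=F\cdot(1+\Delta f/F[f^2])$ has mean $\mu^*$, and \eqref{eq:basic} with $b=1$ gives $d\le8\Delta^2$. Second, add a loop of weight $\Delta/(1-\mu^*)\le1$ at a vertex that pays $1$. This gives $d\le|S|^{-1}\ln(1+|S|)$. Therefore
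\[
dH\le\gamma^{-1}\min\{8|S|\Delta^2,\ \ln(1+|S|)\}.
\]

For a bound from below, let $c$ be an optimal flow of mass one and put $g_x=c_x/\pi_x$. If $dH\le1/17$, Lemma \ref{lem:var} gives $\osc\ln g\le\ln2$. Then $g\le2$ and $\cE(g)\le32J_F(1/g)\le32d$. Hence $\Delta\le\frac12\sqrt{\operatorname{Var}_\pi(g)}\le2\sqrt{d/\gamma}$. In all cases,
\[
1/d\le\gamma^{-1}\max\{17|S|,\ 4/\Delta^2\}.
\]

Now take a family of expanders, so that $\gamma$ is bounded below, and fix $\varepsilon$. If $\Delta=|S|^{-1/2}$, then $1/d$ is of order $|S|$ and $dH$ is bounded. By \eqref{eq:burn}, the policy is within a factor $1+2\varepsilon$ of the asymptotic lower bound once $n$ exceeds a fixed power of $|S|$. If $\Delta$ is constant, it is enough that $\ln n$ exceed a multiple of $\ln^{10}|S|$. In both cases the second term of \eqref{eq:old} is at least $|S|(|S|-1)$, and so it exceeds $\ln n$ until $n$ is exponential in $|S|^2$. The policy is not told $\gamma$, the graph, or that the arm is a random walk.

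\section{Conclusion}\label{sec:conc}

We showed that the reversible likelihood ratio statistic for the mean of a finite irreducible chain is controlled, at closing times, by a single real parameter. Its confidence threshold therefore depends on neither the number of states nor the mixing time. For rested bandits with observed states and state spaces of known size, this gives a regret bound at every horizon whose leading constant is optimal for reversible arms. The horizon at which that constant takes over is governed by the product of a divergence rate and a hitting time. The sharp dependence on this product, an efficient way to compute the index, and the corresponding result for non-reversible arms are left open.

\begin{thebibliography}{99}
\bibitem{lai} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
\bibitem{auer} P. Auer, N. Cesa-Bianchi and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol. 47, 2002.
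\bibitem{honda} J. Honda and A. Takemura, ``Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{cappe} O. Capp\'e, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz, ``Kullback--Leibler upper confidence bounds for optimal sequential allocation,'' \emph{Ann. Statist.}, vol. 41, 2013.
\bibitem{switch} A. Garivier, H. Hadiji, P. M\'enard and G. Stoltz, ``KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints,'' arXiv:1805.05071.
\bibitem{avw} V. Anantharam, P. Varaiya and J. Walrand, ``Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards,'' \emph{IEEE Trans. Automat. Control}, vol. 32, 1987.
\bibitem{graves} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
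\bibitem{boone} V. Boone, ``Asymptotically optimal regret in communicating Markov decision processes,'' arXiv:2505.18064.
\bibitem{moulos} V. Moulos, ``Finite-time analysis of round-robin Kullback--Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards,'' arXiv:2001.11201.
\bibitem{tekin} C. Tekin and M. Liu, ``Online algorithms for the multi-armed bandit problem with Markovian rewards,'' arXiv:1007.2238.
\bibitem{moulosH} V. Moulos, ``A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits,'' arXiv:2001.01199.
\bibitem{hira} T. Hira, V. Boone, U. Ayesta and I. M. Verloop, ``Learning in Markovian bandits with non-observable states and constrained decision epochs,'' arXiv:2606.27448.
\bibitem{hsu} D. Hsu, A. Kontorovich and C. Szepesv\'ari, ``Mixing time estimation in reversible Markov chains from a single sample path,'' \emph{Advances in Neural Information Processing Systems}, 2015.
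\bibitem{marjani} A. Al Marjani, A. Garivier and A. Proutiere, ``Navigating to the best policy in Markov decision processes,'' arXiv:2106.02847.
\bibitem{sethi} A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik, ``Asymptotically optimal sequential testing with Markovian data,'' arXiv:2602.17587.
\bibitem{lpw} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., AMS, 2017.
\bibitem{noe} B. Trendelkamp-Schroer, H. Wu, F. Paul and F. No\'e, ``Estimation and uncertainty of reversible Markov models,'' \emph{J. Chem. Phys.}, vol. 143, 2015.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge University Press, 2020.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{tropp} J. A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol. 16, 2011.
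\bibitem{ptj} A. Pajor and N. Tomczak-Jaegermann, ``Subspaces of small codimension of finite-dimensional Banach spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 97, 1986.
\bibitem{ss} D. A. Spielman and N. Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\end{thebibliography}

\end{document}
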